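# The Universality of Random $\{-1,1\}$-Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2n\le N\le 2^n$. We show that, with high probability, the random $\{-1,1\}$-polytope generated by $N$ points can be mapped onto every symmetric convex hull of $N$ points of $\sqrt n B_2^n$, with a Euclidean Lipschitz constant bounded by an absolute constant. Up to constants, the hulls with this property are exactly those of maximal volume radius. When $N/n\to\infty$, the volume radius of the random polytope is within a factor $1+o(1)$ of the maximum over all symmetric convex hulls of $N$ points of the cube.

## 1. Introduction

This article compares a random polytope with all polytopes generated by the same number of points. Let $X_1,\dots,X_N$ be independent and uniformly distributed in $\{-1,1\}^n$, and put
$$K_{n,N}=\operatorname{absconv}(X_1,\dots,X_N)=\operatorname{conv}(\pm X_1,\dots,\pm X_N).$$

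Distances are Euclidean unless stated otherwise. We write $\|\cdot\|$ for the norm and $B_2^n$ for its unit ball. For a bounded set $A\subset\mathbb R^n$, let $\mathcal N(A,\varepsilon)$ be the least number of balls of radius $\varepsilon$ which cover $A$. The volume radius and the Gaussian width are
$$\operatorname{vrad}(A)=\left(\frac{\operatorname{vol}(A)}{\operatorname{vol}(B_2^n)}\right)^{1/n},\qquad w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle ,$$
where $g$ is a standard Gaussian vector.

Giannopoulos and Hartzoulaki [9], and then Litvak, Pajor, Rudelson and Tomczak-Jaegermann [13], showed that the volume radius of $K_{n,N}$ has the largest possible order. Mendelson, Pajor and Rudelson [14] proved the same, at every scale, for the entropy, the Gelfand numbers and the combinatorial dimension. They took this as evidence that the random polytope is the most complicated member of its class. We prove a form of that statement which does not refer to any particular parameter.

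**Definition 1.1.** For $K,A\subset\mathbb R^n$, let $L(K,A)$ be the infimum of the Lipschitz constants of maps $\Phi\colon\mathbb R^n\to\mathbb R^n$ with $\Phi(K)\supset A$.

If $A$ is closed and convex, composing $\Phi$ with the nearest point map onto $A$ gives $\Phi(K)=A$.

**Theorem 1.2.** *Let $2n\le N\le 2^n$. With probability at least $1-\exp(-c\sqrt{nN})$, every symmetric convex hull of $N$ points of $\sqrt nB_2^n$ is the image of $K_{n,N}$ under a $C$-Lipschitz map. Here $c$ and $C$ are absolute positive constants.*

Thus, on a single event, $F(P)\le F(CK_{n,N})$ for every such hull $P$ and every functional $F$ which does not increase under contractions. Examples are covering numbers, Hausdorff contents, chaining functionals and, by a theorem of Mourtada [15], the sum of the intrinsic volumes. The maps are in general neither linear nor injective. They say nothing about quantities such as the number of facets, for which see [2] and [6].

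Randomness enters only through the volume. Let $\mathcal P_{n,N}$ be the class of sets $\operatorname{absconv}(v_1,\dots,v_N)$ with $v_i\in B_2^n$. The following is in force from now on.

**Assumption 1.** $n\le N\le 2^n$.

For real $1\le k\le N$ set
$$\Lambda(k)=\log\frac{eN}{k},\qquad b(k)=\sqrt{\frac{k}{\Lambda(k)}},\qquad \rho(k)=\min\left\{1,\frac1{b(k)}\right\}.$$
By [1], [5] and [10], every $P\in\mathcal P_{n,N}$ satisfies $\operatorname{vrad}(P)\le C\rho(n)$.

**Theorem 1.3.** *Let $K\in\mathcal P_{n,N}$ and $0<\delta\le1$. If $\operatorname{vrad}(K)\ge\delta\rho(n)$, then $L(K,P)\le C\delta^{-C}$ for every $P\in\mathcal P_{n,N}$. Conversely, if $L(K,P)\le L$ for every $P\in\mathcal P_{n,N}$, then $\operatorname{vrad}(K)\ge c\rho(n)/L$.*

For $N=n$ this shows that the symmetric convex hull of any $n$ unit vectors is a $C$-Lipschitz image of the cross-polytope $B_1^n$. Theorem 1.2 follows by applying Theorem 1.3 to $n^{-1/2}K_{n,N}$, in view of the following estimate from [13] (see also inequality (1) in [14]).

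**Theorem 1.4.** *If $2n\le N\le2^n$, then $\operatorname{vrad}(K_{n,N})\ge c\sqrt{\log(2N/n)}$ with probability at least $1-\exp(-c\sqrt{nN})$.*

In fact, we determine $L(K,A)$ for every bounded set $A$.

**Definition 1.5.** Let $J=\lfloor\log_2n\rfloor$. A sequence of non-empty sets $A_0,\dots,A_J\subset\mathbb R^n$ is admissible if $|A_j|\le2^{2^j}$. Put
$$\gamma(A)=\operatorname{diam}(A)+\inf\ \sup_{x\in A}\ \sum_{j=0}^Jb(2^j)\,d(x,A_j),$$
where the infimum is over admissible sequences.

**Theorem 1.6.** *Let $K\in\mathcal P_{n,N}$ satisfy $\operatorname{vrad}(K)\ge\delta\rho(n)$, where $0<\delta\le1$. For every non-empty bounded $A\subset\mathbb R^n$,*
$$c\,\gamma(A)\le L(K,A)\le C\delta^{-C}\gamma(A).$$
*If also $N\ge n^2$, then $\gamma(A)\sim\operatorname{diam}(A)+w(A)/\sqrt{\log(eN)}$.*

A contraction increases neither the diameter nor, by the Sudakov–Fernique inequality, the Gaussian width. For $N\ge n^2$ these are therefore, up to constants, the only obstructions to covering a subset of $\mathbb R^n$ by a contractive image of the random polytope.

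Entropy bounds alone cannot give such results. For example, take $N=n^2$ and let $A$ be the product of the balls $\rho(2^j)B_2^{2^j}$ with $\log(eN)\le2^j\le n/2$. This set obeys the same entropy bound as the members of $\mathcal P_{n,N}$, namely (2) below. However, $w(A)\sim(\log n)^{3/2}$, so $L(K,A)\ge c\log n$.

Since the volume decides universality, it is natural to ask how close to optimal the volume of $K_{n,N}$ is. Set
$$I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t),\qquad E_s=\Big\{x\in[-1,1]^n:\ \sum_{j=1}^nI(x_j)\le s\Big\}.$$

**Theorem 1.7.** *For every $0<\eta<1$ there is $R=R(\eta)$ such that the following holds if $Rn\le N\le2^n$ and $s=\log(N/n)$.*

(a) *Every symmetric convex hull $P$ of $N$ points of $[-1,1]^n$ satisfies $\operatorname{vrad}(P)\le(1+\eta)\operatorname{vrad}(E_s)$.*

(b) *With probability at least $1-e^{-n}$, $K_{n,N}\supset(1-\eta)E_s$.*

The bodies $E_s$, and inclusions of the type (b), go back to Dyer, Füredi and McDiarmid [8] and to Bárány and Pór [2]. The point here is the matching bound (a).

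Our proofs rely on Maurey's empirical method [16] and on Talagrand's majorizing measure theorem [20]. The coding of a set by a tree also comes from the theory of Gaussian processes. Keleti, Máthé and Zindulka [11] used ultrametric subsets to construct Lipschitz maps onto cubes. Cohen, DeVore, Petrova and Wojtaszczyk [7] combined nets with Kirszbraun's theorem to obtain Lipschitz approximations at a given scale. Here all scales have to be handled by one map, with no loss in the dimension.

In Section 2 we bound $\gamma$ on the whole class $\mathcal P_{n,N}$. In Section 3 we show that large volume forces large entropy at every scale, and we use this to construct the maps. That section ends with deterministic versions of the bounds of [14] on the combinatorial dimension and the Gelfand numbers. Theorem 1.7 is proved in Section 4.

The letters $c$ and $C$ stand for absolute positive constants which may differ between occurrences, and $a\sim b$ means $ca\le b\le Ca$. We write $c_\delta$ and $C_\delta$ for quantities of the form $c\delta^C$ and $C\delta^{-C}$.

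## 2. Upper Bounds for Arbitrary Polytopes

We first record some properties of $b$ and $\rho$. If $M\ge1$ and $Mk\le N$, then $\Lambda(Mk)\le\Lambda(k)\le M\Lambda(Mk)$. Also $\Lambda(n)\le2n$ by Assumption 1. Hence
$$\sqrt M\,b(k)\le b(Mk)\le Mb(k),\qquad\rho(Mk)\ge\frac{\rho(k)}M,\qquad\frac1{b(n)}\le\sqrt2\,\rho(n).\tag{1}$$

The next lemma is due to Maurey and Carl [16], [4].

**Lemma 2.1.** *Let $P=\operatorname{absconv}(v_1,\dots,v_N)$ with $\|v_i\|\le1$, in a Euclidean space of any dimension. Let $W_m$ be the set of averages of $m$ of the points $\pm v_i$, with repetitions allowed. Then $|W_m|\le\binom{2N+m}{m}$, and every $x\in P$ is the mean of a $W_m$-valued random vector $Y$ with $\mathbb E\|Y-x\|^2\le1/m$. Moreover, for an absolute constant $C_0\ge1$,*
$$\log\mathcal N(P,C_0\rho(k))\le k\qquad(1\le k\le N).\tag{2}$$

*Proof.* Let $Y$ be the average of $m$ independent copies of a random element of $\{\pm v_i\}$ with mean $x$. This proves the first part, and shows that $W_m$ is an $m^{-1/2}$-net of $P$.

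For (2), take $m=\lfloor ck/\Lambda(k)\rfloor$ with $c$ small. If $m\ge1$, then $\log|W_m|\le m\log(3eN/m)\le k$. If $m=0$, then $\rho(k)\ge\sqrt c$ and one ball suffices. □

We use the majorizing measure theorem in the following form.

**Theorem 2.2** [20]. *For every non-empty bounded $T\subset\mathbb R^n$ there are sets $T_j$, $j\ge0$, with $|T_j|\le2^{2^j}$ and*
$$\sup_{x\in T}\sum_{j\ge0}2^{j/2}d(x,T_j)\le Cw(T).$$

The aim of this section is the following estimate.

**Theorem 2.3.** *Every $P\in\mathcal P_{n,N}$ satisfies $\gamma(P)\le C$.*

For $N\ge n^2$ this follows at once from Theorem 2.2. For smaller $N$, a direct application loses a factor of up to $\sqrt{\log n}$ at the fine scales. We therefore split the coefficients of a point according to their size.

Write $P=u(B_1^N)$, where $u$ is linear and $ue_i=v_i$. For $\ell\ge0$ put
$$Q_\ell=\{u\lambda:\ \|\lambda\|_1\le1,\ \|\lambda\|_\infty\le\exp(2^{\ell+1})/N\}.$$

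**Lemma 2.4.** *There are sets $Q_{\ell,j}$, $j\in\mathbb Z$, with $|Q_{\ell,j}|\le2^{2^j}$, such that every $x\in Q_\ell$ satisfies*
$$\sum_{j\in\mathbb Z}2^{(j-\ell)/2}d(x,Q_{\ell,j})\le C.$$

*Proof.* With $\tau=2\cdot2^{\ell/2}$,
$$w(Q_\ell)\le\tau+\frac{\exp(2^{\ell+1})}N\sum_{i=1}^N\mathbb E(|\langle g,v_i\rangle|-\tau)_+\le\tau+\exp(2^{\ell+1}-\tau^2/2)\le3\cdot2^{\ell/2}.$$
Apply Theorem 2.2 for $j\ge0$. For $j<0$ take $Q_{\ell,j}=\{0\}$ and use $Q_\ell\subset B_2^n$. □

*Proof of Theorem 2.3.* Let $x=u\lambda$ with $\|\lambda\|_1\le1$. Partition the indices into the sets
$$S_0=\{i:N|\lambda_i|\le e\},\qquad S_\ell=\{i:\exp(2^{\ell-1})<N|\lambda_i|\le\exp(2^\ell)\}\quad(\ell\ge1).$$
Let $\alpha_\ell$ be the least element of $\{1,\frac12,\dots,2^{-\ell}\}$ which is at least $\sum_{i\in S_\ell}|\lambda_i|$. Then $\sum_\ell\alpha_\ell\le4$. Since $2^\ell\exp(2^\ell)\le\exp(2^{\ell+1})$,
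$$x=\sum_\ell\alpha_\ell x_\ell,\qquad\text{where}\quad x_\ell=\alpha_\ell^{-1}\sum_{i\in S_\ell}\lambda_iv_i\in Q_\ell.$$

We construct sets $A_j$, independent of $x$, with $\log|A_j|\le C2^j$. If $b(2^j)\le1$, take $A_j=\{0\}$. By (1), these indices contribute at most 4 to the sum in Definition 1.5.

Now fix $j\le J$ with $b(2^j)>1$. Write $k=2^j$ and $\Lambda=\Lambda(k)$, so that $\Lambda<k$. Let $\ell(j)$ be the integer with $2\Lambda\le2^{\ell(j)}<4\Lambda$. We approximate the terms with $\ell\le\ell(j)$ and those with $\ell>\ell(j)$ separately.

For $\ell\le\ell(j)$, replace $x_\ell$ by a nearest point of $Q_{\ell,\,j-\ell(j)+\ell}$. Counting the choices of the $\alpha_\ell$ as well, the number of resulting sums is at most
$$(\ell(j)+1)!\prod_{\ell\le\ell(j)}2^{2^{j-\ell(j)+\ell}}\le\exp(C2^{\ell(j)})\,2^{2k}\le e^{Ck}.$$

The remaining sum involves only indices with $N|\lambda_i|>e^{2\Lambda}$. It therefore lies in the symmetric convex hull of $a=\lfloor Ne^{-2\Lambda}\rfloor=\lfloor ke^{-\Lambda-1}\rfloor$ of the vectors $v_i$, and it vanishes if $a=0$. If $a\ge1$, apply Lemma 2.1 to each such hull with $m=\lceil ke^{2\Lambda}\rceil$. This approximates the sum within $e^{-\Lambda}/\sqrt k$ by one of at most
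$$\binom Na\binom{2a+m}{2a}\le e^{Ca\Lambda}\le e^{Ck}$$
points. Here we used that $N/a$ and $m/a$ are at most $Ce^{3\Lambda}$.

Let $A_j$ be the sum of the two approximating sets. Since $b(k)\le\sqrt k$ and $b(k)\le2\cdot2^{(j-\ell(j))/2}$,
$$b(2^j)d(x,A_j)\le\frac{2^j}{eN}+2\sum_{\ell\le\ell(j)}\alpha_\ell\,2^{(j-\ell(j))/2}\,d(x_\ell,Q_{\ell,\,j-\ell(j)+\ell}).$$
The function $\ell(j)$ is non-increasing, so $j\mapsto j-\ell(j)$ is injective. Summing over $j$ and applying Lemma 2.4 for each $\ell$ gives a total of at most $1+C\sum_\ell\alpha_\ell\le C$.

Finally, choose an absolute constant $j_0$ with $|A_j|\le2^{2^{j+j_0}}$. The sequence equal to $\{0\}$ for $j<j_0$ and to $A_{j-j_0}$ for $j\ge j_0$ is admissible. By (1), its sum is still bounded by an absolute constant. □

## 3. Lower Bounds for Polytopes of Large Volume

Throughout this section, $K=\operatorname{absconv}(v_1,\dots,v_N)\in\mathcal P_{n,N}$ and $\operatorname{vrad}(K)\ge\delta\rho(n)$, with $0<\delta\le1$. In particular,
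$$\mathcal N(K,\varepsilon)\ge(\delta\rho(n)/\varepsilon)^n.\tag{3}$$
This carries no information at scales above $\rho(n)$. We begin by showing that the entropy is extremal at those scales too.

**Theorem 3.1.** *For every $1\le k\le n$, $\log\mathcal N(K,c_\delta\rho(k))\ge k$.*

Two known facts are needed. The first is a case of the restricted invertibility theorem of Bourgain and Tzafriri, in the form given in [19]. If $\Pi$ is an orthogonal projection of rank $m/2$ on $\mathbb R^m$, there is a set of $\lfloor m/8\rfloor$ coordinates such that $\|\Pi\lambda\|^2\ge\|\lambda\|^2/8$ for all $\lambda$ supported on it.

The second is due to Schütt [18]. For $1\le k\le m$, the set $B_1^m$ contains at least $e^k$ points with mutual distances at least $c\min\{1,\sqrt{\log(em/k)/k}\}$.

*Proof of Theorem 3.1.* For $k\ge n/32$ the claim follows from (1) and (3). Assume that $k<n/32$.

First, suppose that $\Lambda(k)\le2\Lambda(n)$, and let $\varepsilon$ satisfy $\log\mathcal N(K,\varepsilon)<k$. We bound $\varepsilon$ from below. Put $m=\lceil Hk/\Lambda(n)\rceil$, where $H\ge1$ will be chosen later. Then
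$$\log|W_m|\le m\log\frac{3eN\Lambda(n)}k\le5m\Lambda(n).$$
Write each $y\in W_m$ as $q(y)+r(y)$, where $q$ takes at most $e^k$ values and $\|r(y)\|\le\varepsilon$. For $x\in K$ and $Y$ as in Lemma 2.1,
$$x=\mathbb Eq(Y)+\mathbb Er(Y).$$

We approximate the two means by empirical averages of different lengths. The variance of $q(Y)$ is at most $(m^{-1/2}+\varepsilon)^2$. Hence $\mathbb Eq(Y)$ is within $(m^{-1/2}+\varepsilon)\sqrt{k/n}$ of an average of $\lceil n/k\rceil$ values of $q$. There are at most $e^{2n}$ such averages.

Similarly, $\mathbb Er(Y)$ is within $\varepsilon\sqrt{2m\Lambda(n)/n}$ of an average of $\lfloor n/(m\Lambda(n))\rfloor$ values of $r$, an empty average being zero. There are at most $e^{5n}$ of these.

Thus $K$ is covered by $e^{7n}$ balls of radius $(H^{-1/2}+3\varepsilon\sqrt m)/b(n)$. By (1) and (3),
$$\delta\le C(H^{-1/2}+\varepsilon\sqrt m).$$
Taking $H$ to be a large multiple of $\delta^{-2}$ gives $\varepsilon\ge c\delta/\sqrt m$. Since $m\le1+2Hb(k)^2\le3H\rho(k)^{-2}$, it follows that $\varepsilon\ge c\delta^2\rho(k)$.

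Next, suppose that $\Lambda(k)>2\Lambda(n)$, that is, $\log(n/k)>\Lambda(k)/2$. Let $F$ be a subspace of dimension $\lfloor n/2\rfloor$ and put $t=\max_id(v_i,F)\le1$. Apply (2) with $k=n$ to the projections of $K$ onto $F$ and $F^\perp$. This covers $K$ by $e^{2n}$ translates of
$$C_0\rho(n)\big((B_2^n\cap F)+t(B_2^n\cap F^\perp)\big).$$
Comparing volumes gives $\delta\le C\sqrt t$, so $t\ge t_0=c\delta^2$.

We can therefore select $m=2\lfloor n/4\rfloor$ of the vectors $v_i$, each at distance at least $t_0$ from the span of the preceding ones. Let $U$ be the matrix with these columns, and let $s_1\ge\dots\ge s_m$ be its singular values. Then $\prod s_i\ge t_0^m$ and $\sum s_i^2\le m$. The arithmetic–geometric mean inequality gives $\prod_{i\le m/2}s_i\le2^{m/4}$, and so $s_{m/2}\ge t_0^2/2$. Hence $\|U\lambda\|\ge\frac12t_0^2\|\Pi\lambda\|$ for an orthogonal projection $\Pi$ of rank $m/2$.

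By restricted invertibility, $\|U\lambda\|\ge c\delta^4\|\lambda\|$ on a coordinate subspace of dimension $m'=\lfloor n/16\rfloor\ge n/32>k$. Moreover, $U(B_1^m)\subset K$ and $\log(em'/k)\ge c\log(n/k)\ge c\Lambda(k)$. Schütt's estimate now provides $e^k$ points of $K$ with mutual distances at least $c\delta^4\rho(k)$. □

Because the upper bound (2) has the same order, the separated sets can be localized. Put
$$D_k=2K\cap2C_0\rho(k)B_2^n.$$

**Lemma 3.2.** *For $M\ge2$ and $1\le k\le n$, the set $D_k$ contains at least $e^{(M-1)k}$ points with mutual distances at least $c_\delta M^{-1}e^{-Mk/n}\rho(k)$. Also, $\operatorname{vrad}(D_n)\ge\delta\rho(n)/e$.*

*Proof.* The body $K$ contains $e^{Mk}$ points with the stated separation. If $Mk\le n$, this follows from Theorem 3.1 and (1). If $Mk>n$, it follows from (3), since then $\rho(n)\ge\rho(k)/M$.

By (2), some ball of radius $C_0\rho(k)$ contains $e^{(M-1)k}$ of these points. Subtracting one of them places them all in $D_k$. In the same way, some ball of radius $C_0\rho(n)$ contains a part of $K$ of volume at least $e^{-n}\operatorname{vol}(K)$, and a translate of that part lies in $D_n$. □

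We now turn to the construction of the maps.

**Theorem 3.3.** *If $A\subset\mathbb R^n$ is non-empty and $\gamma(A)<1$, then $L(K,A)\le C_\delta$.*

The proof uses two lemmas. The first supplies an alphabet for the scales above $\rho(n)$.

**Lemma 3.4.** *There are $\beta=c_\delta\le1$ and disjoint sets $Z_0,\dots,Z_J\subset B_2^n$ such that $|Z_j|=2^{2^j}$ and $Z_j\subset(1+b(2^j))K$, and such that distinct points of $\bigcup_jZ_j$ are at distance at least $\beta$.*

*Proof.* Apply Lemma 3.2 with $M=3$ and $k=2^j$, and divide by $2C_0\rho(k)$. This gives at least $e^{2k}\ge2\cdot2^k$ points of $B_2^n\cap(1+b(k))K$ with mutual distances at least $2\beta$, where $\beta=c_\delta$ does not depend on $j$.

Suppose that $Z_0,\dots,Z_{j-1}$ have been chosen. Together they have at most $2^k$ points, and each of these is at distance less than $\beta$ from at most one of the new points. Choose $Z_j$ among the new points which remain. □

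The second lemma handles all scales below $\rho(n)$ at once. It is needed because $K$ may contain no large ball.

**Lemma 3.5.** *Let $D\subset\mathbb R^n$ be a symmetric convex body and let $r=\operatorname{vrad}(D)/24$. There is a 2-Lipschitz map from a subset of $D$ onto $rB_2^n$.*

*Proof.* Put $Q=\frac12D\cap rB_2^n$. Let $S$ be a maximal subset of $\frac12D$ with mutual distances at least $4r$. Then $\frac12D\subset S+4Q$, so
$$|S|\ge\frac{\operatorname{vol}(D)}{8^n\operatorname{vol}(Q)}=3^n\,\frac{\operatorname{vol}(rB_2^n)}{\operatorname{vol}(Q)}.$$
Since $Q\subset rB_2^n$, the usual volumetric bound gives points $c_y\in rB_2^n$, $y\in S$, such that the sets $c_y+Q$ cover $rB_2^n$.

On $S+Q\subset D$ define $\Psi(y+q)=c_y+q$. This is a translation on each piece $y+Q$. Points in different pieces are at distance at least $2r$, while their images are at distance at most $4r$. It remains to restrict $\Psi$ to the preimage of $rB_2^n$. □

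*Proof of Theorem 3.3.* We have $\operatorname{diam}(A)\le1$, and there is an admissible sequence with
$$\sum_{j=0}^Jb(2^j)d(x,A_j)\le1\qquad(x\in A).\tag{4}$$
By (1), $d(x,A_J)\le3\rho(n)$ on $A$. For each $j$ fix an injection $a\mapsto z(j,a)$ from $A_j$ into $Z_j$.

Set $\theta=\beta/8$ and $r_i=3\theta^i$. Let $p\ge0$ be the largest integer with $\theta^p\ge\rho(n)$, so that
$$3\rho(n)\le r_p<3\rho(n)/\theta.$$
For $x\in A$ and $0\le i\le p$, let $j_i$ be the least $j$ with $d(x,A_j)\le r_i$, and choose $a_i\in A_{j_i}$ with $\|x-a_i\|\le r_i$. Encode $x$ by the vector
$$y(x)=\sum_{i=0}^pr_i\,z(j_i,a_i).$$

We first check that $y(x)\in12K$. We have $\sum r_i\le4$ and $b(1)\le1$. If $j_i=j\ge1$, then $r_i<d(x,A_{j-1})$, so the sum of these $r_i$ is at most $2d(x,A_{j-1})$. By (1) and (4),
$$\sum_{i=0}^pr_i\big(1+b(2^{j_i})\big)\le8+4\sum_{j=1}^Jb(2^{j-1})d(x,A_{j-1})\le12.$$
The claim follows from Lemma 3.4 and the convexity of $K$.

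Next, suppose that the sequences of pairs $(j_i,a_i)$ attached to $x$ and $x'$ first differ at the index $i$. Then
$$\|y(x)-y(x')\|\ge\beta r_i-2\sum_{l>i}r_l\ge\frac{\beta r_i}2,\qquad\|x-x'\|\le\frac{2r_i}\theta.\tag{5}$$
For $i\ge1$, the second inequality holds because $x$ and $x'$ share the point $a_{i-1}$. For $i=0$ it follows from $\operatorname{diam}(A)\le1$. In particular, $y=y(x)$ determines the last point $a_p$, which we denote by $a(y)$.

Now put $D=\frac{\beta}{8C_0}D_n$. Then $D\subset K\cap\frac{\beta r_p}{12}B_2^n$, and $\operatorname{vrad}(D)\ge c_\delta r_p$ by Lemma 3.2. Lemma 3.5, followed by a dilation, gives a set $\Omega\subset D$ and a $C_\delta$-Lipschitz map $\Psi$ from $\Omega$ onto $r_pB_2^n$. Define
$$\Phi_0(y+\omega)=a(y)+\Psi(\omega)\qquad(y\in y(A),\ \omega\in\Omega).$$

On each piece $y+\Omega$ this map is $C_\delta$-Lipschitz. Consider two pieces whose sequences first differ at $i$. By (5), they are at distance at least $\beta r_i/2-\beta r_p/6\ge\beta r_i/3$. Any two points of their images are at distance at most $2r_i/\theta+4r_p\le6r_i/\theta$. Hence $\Phi_0$ is well defined and $C_\delta$-Lipschitz.

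The domain of $\Phi_0$ lies in $13K$. Its image contains $A$, because $x\in a(y(x))+r_pB_2^n$ for every $x\in A$. By Kirszbraun's theorem [12], $\Phi_0$ extends to a map from $\mathbb R^n$ to $\mathbb R^n$ with the same Lipschitz constant. The required map is $\Phi(x)=\Phi_0(13x)$. □

*Proof of Theorems 1.3 and 1.6.* Theorem 3.3 and homogeneity give $L(K,A)\le C_\delta\gamma(A)$. Together with Theorem 2.3, this proves the first part of Theorem 1.3.

If $\Phi$ is $L$-Lipschitz and $\Phi(K)\supset A$, then $\Phi$ takes admissible sequences to admissible sequences. So $\gamma(A)\le L\gamma(K)\le CL$, which is the lower bound in Theorem 1.6.

There is always some $K_0\in\mathcal P_{n,N}$ with $\operatorname{vrad}(K_0)\ge c\rho(n)$. For $N\ge2n$ use Theorem 1.4, and for $N<2n$ take $B_1^n$. An $L$-Lipschitz map of $\mathbb R^n$ multiplies volumes by at most $L^n$. Applying this with $P=K_0$ proves the converse in Theorem 1.3.

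Finally, let $N\ge n^2$. Then $\Lambda(k)\ge\frac12\log(eN)$ for $k\le n$, so Theorem 2.2 gives
$$\gamma(A)\le\operatorname{diam}(A)+Cw(A)/\sqrt{\log(eN)}.$$
In the other direction, $\operatorname{diam}(A)\le2L(K_0,A)$. By the Sudakov–Fernique inequality,
$$w(A)\le L(K_0,A)\,w(K_0)\le L(K_0,A)\sqrt{2\log(2N)}.$$
Since $L(K_0,A)\le C\gamma(A)$, the proof is complete. □

Theorem 1.3 also yields explicit universal $\{-1,1\}$-polytopes. Let $n=ap$, and let $h_1,\dots,h_a$ be the rows of a Hadamard matrix of order $a$. Consider the $N=a2^p$ points $h_i\otimes\epsilon$, where $\epsilon\in\{-1,1\}^p$. Their convex hull contains $\frac1a\sum_ih_i\otimes[-1,1]^p$, which is a cube of side $2/\sqrt a$. After division by $\sqrt n$, the hull therefore has volume radius at least $c\sqrt{p/n}\ge c\rho(n)$.

The two other parameters studied in [14] depend on the linear structure, so we treat them separately. For a set $F\subset\mathbb R^n$, the combinatorial dimension $\operatorname{VC}(F,\varepsilon)$ is the largest size of a set $\sigma$ of coordinates with the following property. There is $h\in\mathbb R^\sigma$ such that for every $\epsilon\in\{-1,1\}^\sigma$, some $f\in F$ satisfies $\epsilon_i(f_i-h_i)\ge\varepsilon$ for all $i\in\sigma$.

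**Corollary 3.6.** *Let $K$ be as above and let $1\le k\le n$.*

(a) *If $\sqrt nK\subset[-1,1]^n$, then $\operatorname{VC}(\sqrt nK,c_\delta\rho(k))\ge c_\delta k$.*

(b) *If $k\le n/2$, then every subspace $E$ of codimension at most $k$ contains a point of $K$ of norm at least $c_\delta\rho(k)$.*

Up to the constants, these bounds match the upper bounds in [5] and [14].

*Proof.* (a) Let $\mu$ be the uniform probability measure on the coordinates. We use the following case of a theorem of Rudelson and Vershynin [17, (2.10)]. If $F$ lies in the unit ball of $L_4(\mu)$ and is $t$-separated in $L_2(\mu)$, where $0<t<\frac12$, then
$$\log|F|\le C\operatorname{VC}(F,ct)\log(1/t).$$

For $x\in\sqrt nK$, each coordinate of the empirical average $Y$ of Lemma 2.1 is an average of $m$ independent variables bounded by 1. Hence $\mathbb E\|Y-x\|_{L_4(\mu)}^4\le C/m^2$. As in (2), it follows that $\sqrt nK$ is covered by $e^k$ balls of radius $C\rho(k)$ in $L_4(\mu)$.

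Repeat the proof of Lemma 3.2 with these balls and $M=2$. We obtain $e^k$ points in a translate of $\sqrt nK$ which are bounded by $C\rho(k)$ in $L_4(\mu)$ and are $c_\delta\rho(k)$-separated in $L_2(\mu)$. Rescale them and apply the quoted theorem.

(b) By Lemma 3.2, $D_k$ contains $e^{(M-1)k}$ points with mutual distances at least $\kappa\rho(k)$, where $\kappa=c_\delta M^{-1}e^{-M/2}\le1$. Put $\tau=\kappa/(8C_0)$, and take $M=C\log(2/\delta)$ so large that $1+2/\tau<e^{M-1}$.

The image of $D_k$ in $\mathbb R^n/E$ is covered by $(1+2/\tau)^k$ translates of the image of $\tau D_k$. Two of our points, $x$ and $x'$, fall in the same translate. Thus $x-x'=2\tau y+z$ with $y\in D_k$ and $z\in E$. It follows that $z\in3D_k\subset6K$ and
$$\|z\|\ge\kappa\rho(k)-4\tau C_0\rho(k)=\kappa\rho(k)/2.\qquad\square$$

## 4. Sharp Bounds on the Volume

The function $I$ is the Legendre transform of $\log\cosh$. It is even and convex, and $t^2/2\le I(t)\le t^2$ on $[-1,1]$. Consequently,
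$$\sqrt{s/n}\,[-1,1]^n\subset E_s\quad(s\le n),\qquad E_{as}\subset aE_s\quad(a\ge1).\tag{6}$$
In this section $\eta$ is fixed, and $o(1)$ denotes a quantity which tends to zero as $s=\log(N/n)\to\infty$, uniformly in $n$.

For the upper bound we separate the few large coefficients, as in Section 2. The rest of the polytope is then symmetrized, as in the classical proof of Urysohn's inequality.

*Proof of Theorem 1.7(a).* Let $P=\operatorname{absconv}(v_1,\dots,v_N)$ with $v_i\in[-1,1]^n$. Put $m=n/s^2$ and $a=\lfloor m\rfloor$. Then $P\subset Q+T$, where
$$Q=\Big\{\sum\lambda_iv_i:\ \|\lambda\|_1\le1,\ \|\lambda\|_\infty\le1/m\Big\}$$
and $T$ is the union of the symmetric convex hulls of $a$ of the $v_i$. If $a=0$, we take $T=\{0\}$.

Lemma 2.1, applied with averages of length $n$, covers $T$ by
$$\binom Na\binom{2a+n}{2a}\le e^{Cn/s}$$
translates of $B_2^n$. Next, round the coordinates of a point of $B_2^n$ towards zero to multiples of $\eta\sqrt{s/n}$. The resulting integer vector $z$ satisfies $\|z\|_1\le\|z\|^2\le n/(\eta^2s)$, and there are $e^{o(1)n}$ such vectors. By (6), $T$ is covered by $e^{o(1)n}$ translates of $\eta E_s$. Therefore
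$$\operatorname{vrad}(P)\le(1+o(1))\operatorname{vrad}(Q+\eta E_s).$$

Let $\bar Q$ be the Minkowski average of the $2^n$ images of $Q$ under changes of the signs of the coordinates. Since $E_s$ is invariant under these changes, the Brunn–Minkowski inequality gives
$$\operatorname{vrad}(Q+\eta E_s)\le\operatorname{vrad}(\bar Q+\eta E_s).$$

Each point of $Q$ is a convex combination of the $2N$ points $\pm v_i$ with weights at most $2/m$, because the unused mass can be spread equally among them. By convexity of the exponential, the support function of $Q$ satisfies
$$\exp h_Q(\theta)\le\frac2m\sum_{i=1}^N\big(e^{\langle\theta,v_i\rangle}+e^{-\langle\theta,v_i\rangle}\big).$$
Averaging over the signs of the coordinates of $\theta$ and using Jensen's inequality,
$$h_{\bar Q}(\theta)\le\log\frac{4N}m+\sum_{j=1}^n\log\cosh\theta_j\qquad(\theta\in\mathbb R^n).$$
Hence $\bar Q\subset E_{s'}$ with $s'=s+\log(4s^2)$. By (6), $\bar Q\subset(1+o(1))E_s$. Thus $\operatorname{vrad}(P)\le(1+\eta+o(1))\operatorname{vrad}(E_s)$, and it remains to replace $\eta$ by $\eta/2$. □

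The lower bound uses the change of measure of [8] and the $\varepsilon$-net theorem, in the following form [3]. If $N\ge n+1$ and $pN\ge8$, then $N$ independent random points with a common law on $\mathbb R^n$ miss some half-space of measure at least $p$ with probability at most
$$2\left(\frac{2eN}{n+1}\right)^{n+1}2^{-pN/2}.\tag{7}$$

*Proof of Theorem 1.7(b).* Fix $y\in(1-\eta)E_s$. Let $\nu$ be the probability measure on $\{-1,1\}^n$ with density $f(x)=\prod_j(1+y_jx_j)$ with respect to the uniform measure. Under $\nu$, the variables $x_j-y_j$ are independent, centered and bounded by 2, and their variances are at least $\eta$.

For $\theta\ne0$, the sum $S=\langle\theta,x-y\rangle$ therefore satisfies $\mathbb ES^4\le(4/\eta)(\mathbb ES^2)^2$. By Hölder's inequality,
$$\nu(S\ge0)\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}\ge\frac\eta{16}.$$

Under $\nu$, the variable $\log f$ has mean $\sum_jI(y_j)\le(1-\eta)s$ and variance
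$$\sum_j(1-y_j^2)\operatorname{artanh}^2y_j\le\sum_jy_j^2\le2s.$$
By Chebyshev's inequality, $\log f\le(1-\eta)s+8\sqrt{s/\eta}$ outside a set of $\nu$-measure at most $\eta/32$. So, for $s$ large, every closed half-space containing $y$ has uniform measure at least
$$\frac\eta{32}\exp\big(-(1-\eta)s-8\sqrt{s/\eta}\big)\ge p:=e^{-(1-\eta/2)s}.$$

Since $pN=ne^{\eta s/2}$, the bound (7) is at most $e^{-n}$ for $s$ large. Outside this event, every closed half-space which meets $(1-\eta)E_s$ contains some $X_i$. By the separation theorem, $(1-\eta)E_s\subset K_{n,N}$. □
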